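\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\MM}{\mathsf{MM}}
\newcommand{\err}{\mathsf{TestError}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\textbf{Can Importance Weighting Be Analyzed\\ without Tracking Gradient Descent?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

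\begin{abstract}
Importance weights can correct label shift in an interpolating linear classifier when the training loss has a polynomial tail.
Wang, Chatterji, Haque and Hashimoto established this through a test error bound, whose proof compares the losses of every pair of examples at every step of gradient descent.
\emph{Does the bound require such close control of training?}
We give a short proof showing that it does not.
At the optimum, the cube root of each importance weight is a weighted geometric mean of the example's coefficient and its rescaled margin, and so lies between them.
Summing the resulting inequality in two ways yields the theorem, using only standard concentration bounds.
The same argument covers every tail exponent, a wider range of weights and a weaker signal.
It also recovers the accompanying lower bound for the maximum margin classifier.
\end{abstract}

\section{Introduction}\label{s:introduction}
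When one class is rarer in training than at test time, the usual remedy is to give its examples more weight in the loss~\cite{Shi00}.
For models that interpolate the data under an exponentially-tailed loss, the effect of these weights fades as training proceeds~\cite{BL19,XYR21}.
Wang, Chatterji, Haque and Hashimoto~\cite{WCHH22} discovered that it persists under a polynomially-tailed loss.
Their main theorem concerns $n$ samples from two sub-Gaussian clusters in $\R^d$, with orthogonal means of norm $\|\mu\|$ and class sizes in the ratio $\tau:1$.
If the loss decays like $1/z$ and the minority class has weight about $\tau^3$, then the balanced test error is at most $\exp(-cn\|\mu\|^4/(\tau d))$.

The classifier in this theorem is defined by an explicit minimization problem, but the proof reaches it indirectly.
It first identifies the minimizer with the limit of gradient descent, using a theorem of Ji et al.~\cite{JDST20}.
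It then chooses a special loss and initial point, bounds all ratios of losses by induction on the iteration, unrolls the updates, and takes a limit.
The argument uses six lemmas in addition to the convergence result.

In this paper, we obtain the theorem from the first-order condition at the minimizer.
This condition says that a multiple of the classifier has the form $v=\sum_i a_iy_ix_i$, where the importance weight $w_i$, the coefficient $a_i$ and the rescaled margin $m_i$ of each example satisfy $w_i=a_im_i^2$.
Hence $w_i^{1/3}$ lies between $a_i$ and $m_i$, and
\[
  |a_i-w_i^{1/3}|\le |a_i-m_i|.
\]
The margins are obtained by applying the rescaled Gram matrix to the coefficients, and in high dimension this matrix is close to the identity.
Summing the squares of the inequality over all examples therefore controls $\|v\|$.
Summing the inequality over one class controls the alignment of $v$ with the mean of that class.
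These two quantities bound the test error.
The proof involves no iterates and never compares one example with another.

Our first contribution is this proof, which consists of one Lagrange multiplier computation, one concentration lemma and the two sums.
Next, we observe that it gives more than the original statement with no additional steps.
The assumption $\|\mu\|^2\gtrsim n^2\log(n/\delta)$, where $\delta$ is the failure probability, weakens to $\|\mu\|^2\gtrsim\tau$.
Any weight between $\tau^{3/2}$ and $\tau^3$ works, and a corresponding range works for every other tail exponent.
Finally, the maximum margin classifier satisfies the same inequality with $w_i=1$, so the lower bound of~\cite{WCHH22} follows in a few more lines.

\section{Related Work}\label{s:related}
The model, the classifier and the two bounds that we reprove are due to Wang et al.~\cite{WCHH22}, and we know of no other proof of their upper bound.
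Their loss ratio technique originates with Chatterji and Long~\cite{CL21}.
Behnia, Wang and Thrampoulidis~\cite{BWT22} applied it to the vector-scaling loss.

Working from optimality conditions is an established approach.
Frei et al.~\cite{FVBS23} used the KKT conditions of margin maximization to prove benign overfitting, by showing that all coefficients are comparable when the examples are pairwise nearly orthogonal.
The objective $\sum_i 1/(y_ix_i\cdot\theta)$ is that of distance weighted discrimination with no intercept or slack.
Marron, Todd and Ahn~\cite{MTA07} introduced that method and derived its optimality conditions, and Qiao et al.~\cite{QZL10} studied weighted versions and their high-dimensional asymptotics.

Closest to our argument is the work of Lai and Muthukumar~\cite{LM23}.
By a sensitivity analysis of the dual problem, they showed that the implicit bias of a general convex loss is close in direction to the minimum norm interpolator when the Gram matrix is close to a multiple of the identity.
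When it is exactly such a multiple, they showed that weighting a polynomial loss of degree $\alpha$ amounts to interpolating labels rescaled by $w_i^{1/(\alpha+2)}$.
We use the same comparison point.
A Euclidean approximation alone is too coarse under severe imbalance (see Section~\ref{ss:upper}), and the ingredient we add is an inequality that holds in each coordinate.

Finally, two analyses of other estimators have a similar form to ours.
Lai and Muthukumar~\cite{LM24} found sharp group-wise error rates for cost-sensitive minimum norm interpolation of Gaussian mixtures, starting from its closed form.
Their rates depend on the rescaled labels through the same ratios as our Lemma~\ref{l:alignment}.
Mor and Carmon~\cite{MC25} approximated margin-adjusted classifiers by replacing the Gram matrix with its expectation, around which we also expand.

\section{Setting}\label{s:setting}
We are given examples $(x_1,y_1),\ldots,(x_n,y_n)\in\R^d\times\{-1,1\}$ and weights $w_1,\ldots,w_n>0$.
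Write $z_i:=y_ix_i$, and call the data linearly separable if some $\theta$ has $z_i\cdot\theta>0$ for every $i$.
For such data and $\alpha>0$, the classifiers studied in~\cite{WCHH22} are
\begin{align}
  \htheta_\alpha&\in\argmin_{\|\theta\|=1}\left\{\sum_{i=1}^n\frac{w_i}{(z_i\cdot\theta)^\alpha}\;:\;z_i\cdot\theta>0\text{ for all }i\in[n]\right\},\label{e:poly}\\
  \htheta_\MM&\in\argmax_{\|\theta\|=1}\;\min_{i\in[n]}\,z_i\cdot\theta.\label{e:mm}
\end{align}
The minimum in~\eqref{e:poly} is attained because the objective has compact sublevel sets, and our results apply to any minimizer.
Performance on a test distribution is measured by
\[
  \err[\theta]:=\Pr_{(x,y)\sim\mathsf{P}_{\mathsf{test}}}\left[\sign(\theta\cdot x)\ne y\right].
\]
A separate result~\cite[Section~4.1]{WCHH22} identifies $\htheta_\alpha$ with the limiting direction of gradient descent on a weighted loss that decays like $z^{-\alpha}$.
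That result motivates definition~\eqref{e:poly}, but none of our proofs use it.

\paragraph{Notation.}
The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector or the operator norm of a matrix, and $[n]:=\{1,\ldots,n\}$.
We call $\xi$ $1$-sub-Gaussian when $\E e^{\lambda\xi}\le e^{\lambda^2/2}$ for all real $\lambda$.
This forces $\E\xi=0$ and $\E\xi^2\le1$.

\section{Theoretical Results}\label{s:theory}
Section~\ref{ss:bias} gives the deterministic inequality on which the analysis rests.
Section~\ref{ss:generalization} describes the label shift model and states the upper and lower bounds that follow from it.

\subsection{Coefficients and Margins of the Implicit Bias}\label{ss:bias}
The next proposition holds for any separable dataset.
The scale $D$ is arbitrary for now, and will later be the expected squared norm of the noise.

\begin{restatable}{proposition}{betweenprop}\label{p:between}
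Let the data be linearly separable and let $D>0$.
Take either $\htheta=\htheta_\alpha$ and $u_i=w_i^{1/(\alpha+2)}$, or $\htheta=\htheta_\MM$ and $u_i=1$.
Then some positive multiple of $\htheta$ can be written as $v=\sum_{i=1}^na_iz_i$, with $a_i\ge0$ and
\begin{equation*}
  |a_i-u_i|\le\left|a_i-\frac{z_i\cdot v}{D}\right|\qquad\text{for all }i\in[n].
\end{equation*}
\end{restatable}

Appendix~\ref{s:proof_between} contains the proof.
If the $z_i$ are orthogonal with squared norm $D$, then the right side vanishes and $a=u$.
In general, the right side is a coordinate of a linear function of $a$, in absolute value, and involves neither the loss nor the weights.
From this point on, the loss enters only through the vector $u$.

\subsection{Generalization Analysis}\label{ss:generalization}

\subsubsection{Setting for Generalization Analysis}\label{ss:model}
We adopt the model of~\cite{WCHH22} and condition on the training labels throughout.
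Let $\cP$ and $\cN$ index the positive and negative examples, with $|\cP|\ge|\cN|\ge1$, and put $\tau:=|\cP|/|\cN|$.
The features and weights are
\[
  x_i=\mu_1+Uq_i,\quad w_i=1\quad(i\in\cP),\qquad\qquad
  x_i=\mu_2+Uq_i,\quad w_i=w\quad(i\in\cN).
\]
Here $\mu_1$ and $\mu_2$ are orthogonal vectors with common norm $\|\mu\|$, and $U$ is an orthogonal matrix.
The $q_i$ are independent copies of a vector $q\in\R^d$ with independent $1$-sub-Gaussian entries.
For a fixed constant $0<\widetilde C\le1$, we have
\[
  \widetilde Cd\le D:=\E\|q\|^2\le d.
\]
A test example has a uniformly random label, and its features are generated in the same way with fresh noise.

\paragraph{Assumptions.}
Let $C$ be a constant that is large enough in terms of $\widetilde C$ alone, and let $0<\delta<1/C$.
We assume:
\begin{enumerate}
  \item $n\ge C\log(1/\delta)$;\label{a:n}
  \item $\|\mu\|^2\ge C\tau$;\label{a:mu}
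  \item $d\ge Cn\|\mu\|^2$.\label{a:d}
\end{enumerate}
The first and third assumptions are those of~\cite{WCHH22}.
In place of the second, that paper requires $\|\mu\|^2\ge Cn^2\log(n/\delta)$, which implies $\|\mu\|^2\ge C\tau^2\ge C\tau$.
Thus we allow the dimension to be of order $n\tau$, where the original assumptions require order $n^3\log(n/\delta)$.

\subsubsection{Upper Bound for Polynomially-Tailed Losses}\label{ss:upper}
The first assertion below is the main theorem of~\cite[Section~4.2.2]{WCHH22}, with the explicit constant $c=1/720$.

\begin{restatable}{theorem}{upperthm}\label{t:upper}
Fix $0<\widetilde C\le1$, let $C$ be large enough, and suppose that the assumptions of Section~\ref{ss:model} hold.
If $\tau^3/2\le w\le2\tau^3$, then with probability at least $1-\delta$,
\[
  \err[\htheta_1]\le\exp\left(-\frac{n\|\mu\|^4}{720\,\tau d}\right).
\]
More generally, for any $\alpha>0$, the same bound holds for $\htheta_\alpha$ if $\sqrt{\tau}/2\le w^{1/(\alpha+2)}\le2\tau$.
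\end{restatable}

We prove this in Appendix~\ref{s:proof_upper}, by showing that the alignment of the classifier with the signed mean of a class $\cK$ is within a constant factor of
\[
  \frac{\|\mu\|^2}{\sqrt D}\cdot\frac{\sum_{i\in\cK}u_i}{\|u\|}.
\]
For $\alpha=1$ and $w=\tau^3$, the sum equals $|\cP|$ for both classes and $\|u\|^2=n\tau$, which explains the rate.

This case also shows why Proposition~\ref{p:between} is needed in each coordinate.
The majority class accounts for only a $1/(1+\tau)$ fraction of $\|u\|^2$.
When $\tau$ is large, an estimate $\|a-u\|\le\varepsilon\|u\|$ with constant $\varepsilon$ would allow all of its coefficients to vanish.
Summing the proposition over that class alone rules this out.

Assumption~\ref{a:mu} excludes no case in which the bound is small.
Indeed, Assumption~\ref{a:d} gives $n\|\mu\|^4/(\tau d)\le\|\mu\|^2/(C\tau)$, so Assumption~\ref{a:mu} holds automatically once $n\|\mu\|^4\ge\tau d$.

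\subsubsection{Lower Bound for the Maximum Margin Classifier and for Small Weights}\label{ss:lower}
Our estimate of the alignment is two-sided, so it also gives lower bounds.
The case $\htheta=\htheta_\MM$ of the next theorem recovers the result of~\cite[Section~4.2.3]{WCHH22}.

\begin{restatable}{theorem}{lowerthm}\label{t:lower}
In addition to the assumptions of Section~\ref{ss:model}, suppose that $q\sim\mathsf N(0,I)$ and $\|\mu\|^2\ge C\tau^2$.
Take either $\htheta=\htheta_\MM$ and $\rho=1$, or $\htheta=\htheta_\alpha$ and $\rho=w^{1/(\alpha+2)}\ge1$.
Then with probability at least $1-\delta$,
\[
  \err[\htheta]\ge\frac12\,\Phi\left(-\frac{6\rho\sqrt n\,\|\mu\|^2}{\tau\sqrt d}\right),
\]
where $\Phi$ is the standard normal distribution function.
The right side is at least $1/8$ if $\tau\ge12\rho\sqrt n\,\|\mu\|^2/\sqrt d$.
\end{restatable}

The proof is in Appendix~\ref{s:proof_lower}.
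The two theorems also separate the unbiased weight $w=\tau$ from its larger powers.
For example, fix $\delta$ and $\alpha=1$, take Gaussian noise, and let $\|\mu\|^2=d^{21/40}$, $n\asymp d^{1/5}$ and $\tau\asymp d^{19/100}$.
Then $\sqrt n\,\|\mu\|^2/\sqrt d\asymp d^{1/8}$ grows faster than $\tau^{1/2}$ and more slowly than $\tau^{2/3}$.
As $d\to\infty$, the error bound tends to zero for every $w\in[\tau^{3/2},\tau^3]$, while the error for $w=\tau$ is eventually at least $1/8$.

\section{Conclusion}\label{s:conclusion}
The generalization bounds of~\cite{WCHH22} follow from the optimality conditions of the classifiers involved.
Those conditions place a known number between each coefficient and the corresponding rescaled margin.
This number is $w_i^{1/(\alpha+2)}$ for a polynomial tail and $1$ for the maximum margin classifier, which accounts for the success of importance weighting in the first case and its failure in the second.

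\appendix

\section{Proof of Proposition~\ref{p:between}}\label{s:proof_between}
We repeat the statement for convenience.
\betweenprop*
\begin{proof}
It suffices to arrange that $u_i$ lies between $a_i$ and $m_i:=z_i\cdot v/D$.

Suppose that $\htheta=\htheta_\alpha$.
The inequality constraints in~\eqref{e:poly} are strict, so the Lagrange condition on the sphere gives
\[
  \sum_{i=1}^n\frac{w_iz_i}{(z_i\cdot\htheta)^{\alpha+1}}=\lambda\htheta.
\]
Taking the inner product with $\htheta$ shows that $\lambda>0$.
Put $v:=s\htheta$ with $s:=(\lambda D^{\alpha+1})^{1/(\alpha+2)}$, and put $a_i:=w_i/m_i^{\alpha+1}>0$.
Then $\sum_ia_iz_i=(D/s)^{\alpha+1}\lambda\htheta=v$.
Since $u_i^{\alpha+2}=a_im_i^{\alpha+1}$, the number $u_i$ is a weighted geometric mean of $a_i$ and $m_i$, and lies between them.

Suppose that $\htheta=\htheta_\MM$.
Its positive multiple $v$ with $\min_im_i=1$ minimizes $\|v\|^2/2$ subject to the linear constraints $z_i\cdot v\ge D$.
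The KKT conditions give $v=\sum_ia_iz_i$ with $a_i\ge0$ and $a_i(m_i-1)=0$.
So either $m_i=1$ or $a_i=0<1<m_i$, and in both cases $1$ lies between $a_i$ and $m_i$.
\end{proof}

\section{Proof of Theorem~\ref{t:upper}}\label{s:proof_upper}
We work under the assumptions of Section~\ref{ss:model}, which imply $\|\mu\|\ge1$ and $d\ge n$.
Define the signed means $\nu_\cP:=\mu_1$ and $\nu_\cN:=-\mu_2$.
Let $Z$ be the $n\times d$ matrix with rows $z_i$.
Then $Z=M+Q$, where row $i$ of $M$ is the signed mean of the class of $i$, and row $i$ of $Q$ is $y_iUq_i$.
The entry $(MM^\top)_{ij}$ equals $\|\mu\|^2$ if $y_i=y_j$, and is zero otherwise.
Define the matrix $E$ by
\[
  ZZ^\top=DI+MM^\top+E.
\]

We use three standard facts.
In the first two, $g$ is a random vector in $\R^p$ with independent $1$-sub-Gaussian entries, and $t\ge0$.
\begin{itemize}
  \item \emph{Hoeffding's inequality.}
  For a fixed unit vector $b$, the variable $b\cdot g$ is $1$-sub-Gaussian, and hence $\Pr[b\cdot g\ge t]\le e^{-t^2/2}$.
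  \item \emph{Bernstein's inequality}~\cite[Lemma~5.14, Proposition~5.16 and Remark~5.18]{Ver12}.
  For an absolute constant $c>0$,
  \[
    \Pr\left[\left|\|g\|^2-\E\|g\|^2\right|\ge t\right]\le2\exp\left(-c\min\{t^2/p,\,t\}\right).
  \]
  \item \emph{Nets}~\cite[Lemmas~5.2--5.4]{Ver12}.
  There is a set $\mathcal T$ of at most $9^n$ unit vectors in $\R^n$ such that every vector $b\in\R^n$ and every symmetric $n\times n$ matrix $B$ satisfy
  \[
    \|b\|\le2\max_{h\in\mathcal T}|h\cdot b|,\qquad\|B\|\le2\max_{h\in\mathcal T}|h^\top Bh|.
  \]
\end{itemize}
Our first lemma combines them by the usual net argument, as in~\cite[Theorem~5.39]{Ver12}.

\begin{lemma}\label{l:concentration}
There is an absolute constant $c_0\ge1$ such that, if $C$ is large enough, then with probability at least $1-\delta$,
\begin{equation}\label{e:good}
  \max_{k\in\{1,2\}}\|Q\mu_k\|\le c_0\sqrt n\,\|\mu\|\qquad\text{and}\qquad\|E\|\le\frac{D}{4\|\mu\|}.
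\end{equation}
\end{lemma}
\begin{proof}
Fix $h\in\mathcal T$.
Then $Q^\top h=Ug$, where $g:=\sum_ih_iy_iq_i$ has independent $1$-sub-Gaussian entries and $\E\|g\|^2=D$.
Thus $h^\top(QQ^\top-DI)h=\|g\|^2-D$ and $h\cdot Q\mu_k=g\cdot U^\top\mu_k$.
For $t\ge1$, since $d\ge n$, the inequalities of Bernstein and Hoeffding give
\[
  \Pr\left[|h^\top(QQ^\top-DI)h|\ge t\sqrt{nd}\right]\le2e^{-ctn},\qquad
  \Pr\left[|h\cdot Q\mu_k|\ge t\sqrt n\,\|\mu\|\right]\le2e^{-t^2n/2}.
\]
If $t$ is a large absolute constant, then $9^n(2e^{-ctn}+4e^{-t^2n/2})\le e^{-n}\le\delta$.
Put $c_0:=2t$.
A union bound over $\mathcal T$ shows that, with probability at least $1-\delta$, the first claim holds and $\|QQ^\top-DI\|\le c_0\sqrt{nd}$.

Each of the $n$ columns of $QM^\top$ is $Q\mu_1$ or $-Q\mu_2$, so on this event $\|QM^\top\|\le c_0n\|\mu\|\le c_0\sqrt{nd}$.
Since $E=(QQ^\top-DI)+QM^\top+MQ^\top$, Assumption~\ref{a:d} yields
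\[
  \|E\|\le3c_0\sqrt{nd}\le\frac{3c_0\,d}{\sqrt C\,\|\mu\|}\le\frac{D}{4\|\mu\|},
\]
provided that $\sqrt C\ge12c_0/\widetilde C$.
\end{proof}

\begin{definition}
Borrowing a term from~\cite{WCHH22}, we say that a \emph{good run} occurs when~\eqref{e:good} holds.
\end{definition}

The second lemma is deterministic and carries out the two sums.

\begin{lemma}\label{l:alignment}
If $C$ is large enough, then on a good run the data is linearly separable.
Moreover, let $\htheta$ and $u$ be as in Proposition~\ref{p:between}, let $\cK\in\{\cP,\cN\}$, and put $r_\cK:=\sum_{i\in\cK}u_i/\|u\|$.
If $r_\cK\ge8c_0\sqrt n/\|\mu\|$, then
\[
  \frac16\cdot\frac{\|\mu\|^2r_\cK}{\sqrt D}\le\nu_\cK\cdot\htheta\le6\cdot\frac{\|\mu\|^2r_\cK}{\sqrt D}.
\]
\end{lemma}
\begin{proof}
Let $H:=ZZ^\top/D-I=(MM^\top+E)/D$.
For $C\ge4/\widetilde C$ we have $\|MM^\top\|\le n\|\mu\|^2\le D/4$, so $\|H\|\le1/2$ by~\eqref{e:good}.
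Hence $Z$ has rank $n$, and a solution of $Z\theta=(1,\ldots,1)^\top$ separates the data.
Proposition~\ref{p:between} now gives $a\in[0,\infty)^n$ such that $v=Z^\top a$ is a positive multiple of $\htheta$ and
\begin{equation}\label{e:key}
  |a_i-u_i|\le|(Ha)_i|\qquad\text{for all }i\in[n].
\end{equation}

\emph{Summing the squares.}
By~\eqref{e:key} we have $\|a-u\|\le\|a\|/2$, so $\frac23\|u\|\le\|a\|\le2\|u\|$.
Also, $\|v\|^2/D=a^\top(I+H)a$ lies between $\frac12\|a\|^2$ and $\frac32\|a\|^2$.
Therefore
\begin{equation}\label{e:norm}
  \tfrac13\sqrt D\,\|u\|\le\|v\|\le3\sqrt D\,\|u\|.
\end{equation}

\emph{Summing over the class.}
Put $A:=\sum_{i\in\cK}a_i$ and $S:=\sum_{i\in\cK}u_i=r_\cK\|u\|$.
Since $\|a\|\le2\|u\|$, the hypothesis on $r_\cK$ gives
\begin{equation}\label{e:noise}
  c_0\sqrt n\,\|a\|\le\tfrac14\|\mu\|S.
\end{equation}
For $i\in\cK$ we have $D(Ha)_i=\|\mu\|^2A+(Ea)_i$.
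Sum~\eqref{e:key} over $\cK$, and apply the Cauchy--Schwarz inequality, \eqref{e:good} and~\eqref{e:noise} in turn:
\[
  |A-S|\le\frac{n\|\mu\|^2}{D}A+\frac{\sqrt n\,\|Ea\|}{D}
  \le\frac A4+\frac{\sqrt n\,\|a\|}{4\|\mu\|}
  \le\frac A4+\frac S{16}.
\]
It follows that $\frac34S\le A\le\frac32S$.

Finally, $\nu_\cK\cdot v=\|\mu\|^2A+a\cdot Q\nu_\cK$, and $|a\cdot Q\nu_\cK|\le\frac14\|\mu\|^2S$ by~\eqref{e:good} and~\eqref{e:noise}.
Thus $\frac12\|\mu\|^2S\le\nu_\cK\cdot v\le2\|\mu\|^2S$.
Dividing by $\|v\|$ and using~\eqref{e:norm} proves the claim.
\end{proof}

It remains to evaluate $r_\cK$ for the weights in the theorem, which we restate.
\upperthm*
\begin{proof}
The first assertion is a special case of the second, so let $\rho:=w^{1/(\alpha+2)}\in[\sqrt\tau/2,\,2\tau]$.
By Lemma~\ref{l:concentration}, it suffices to prove the bound on a good run.
The vector $u$ equals $1$ on $\cP$ and $\rho$ on $\cN$, so
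\begin{equation}\label{e:r}
  r_\cP^2=\frac{|\cN|\,\tau^2}{\tau+\rho^2},\qquad r_\cN^2=\frac{|\cN|\,\rho^2}{\tau+\rho^2},\qquad\text{where }|\cN|=\frac{n}{1+\tau}.
\end{equation}
Since $\tau+\rho^2\le5\min\{\tau^2,\rho^2\}$, both classes have $r_\cK^2\ge n/(10\tau)$.
By Assumption~\ref{a:mu}, the hypothesis of Lemma~\ref{l:alignment} holds once $C\ge640c_0^2$.
As $D\le d$, we get
\[
  \nu_\cK\cdot\htheta_\alpha\ge\gamma:=\frac{\|\mu\|^2}{6}\sqrt{\frac{n}{10\,\tau d}}\qquad\text{for }\cK\in\{\cP,\cN\}.
\]
A test example with either label $y$ therefore satisfies $y\,\htheta_\alpha\cdot x\ge\gamma+(yU^\top\htheta_\alpha)\cdot q$, where $q$ is independent of the training data.
By Hoeffding's inequality, it is misclassified with probability at most $e^{-\gamma^2/2}=\exp(-n\|\mu\|^4/(720\,\tau d))$.
\end{proof}

\section{Proof of Theorem~\ref{t:lower}}\label{s:proof_lower}
Here we use the other side of Lemma~\ref{l:alignment}.
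\lowerthm*
\begin{proof}
Again it suffices to consider a good run, and now $D=d$.
For either classifier, $u$ equals $1$ on $\cP$ and $\rho\ge1$ on $\cN$.
So~\eqref{e:r} holds, and it gives
\[
  \frac{\sqrt n}{2\tau}\le r_\cN\le\frac{\rho\sqrt n}{\tau}.
\]
Since $\|\mu\|^2\ge C\tau^2$, the left inequality verifies the hypothesis of Lemma~\ref{l:alignment} for $\cK=\cN$ once $C\ge256c_0^2$.
The right inequality then gives $\nu_\cN\cdot\htheta\le6\rho\sqrt n\,\|\mu\|^2/(\tau\sqrt d)$.

A test example is negative with probability $1/2$, and in that case $\htheta\cdot x\sim\mathsf N(-\nu_\cN\cdot\htheta,\,1)$.
Hence $\err[\htheta]\ge\frac12\Phi(-\nu_\cN\cdot\htheta)$, which proves the bound.
The last assertion follows from $\Phi(-1/2)>1/4$.
\end{proof}

\end{document}
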